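# A short proof of finite convergence for an algorithm solving linear-quadratic network games with bounded strategies

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Passacantando and Raciti proved that their algorithm for linear-quadratic network games with strategic complements and bounded strategies reaches the exact Nash equilibrium in finitely many iterations when $\phi\rho(G)<1$. Here $\phi$ is the interaction strength and $\rho(G)$ is the spectral radius of the network. We give a simpler, self-contained proof under the same assumptions. We take the componentwise minimum of an equilibrium and of all the vectors computed by the algorithm. A single estimate shows that both the output and the equilibrium equal this minimum. Feasibility of the output, its correctness and uniqueness of the equilibrium follow together.

**KEYWORDS**

Network games; Nash equilibrium; finite convergence; active set method

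## 1. Introduction

In the linear-quadratic network games of Ballester et al. [1], an interior Nash equilibrium is the solution of one linear system. When actions are bounded above, as in [2], one must also determine which players are at their bounds. Passacantando and Raciti [10] do so by fixing some players at their bounds, solving a linear system for the others, and releasing those who would prefer a lower action. Their main result [10, Theorem 3.1] is that this procedure stops at the equilibrium whenever $\phi\rho(G)<1$. Termination is immediate, since a released player is never fixed again. The difficulty is that the algorithm never checks whether the released players respect their bounds. In [10] this is settled by an induction with block matrices and their nonnegative inverses, followed by a verification of the KKT conditions.

Closely related methods are known in other fields. They include Chandrasekaran's method for linear complementarity problems [4], the fictitious default algorithm [6], the primal-dual active set method [8] and Howard's algorithm for obstacle problems [3, 11]. A combinatorial analysis of single pivots is given in [7]. The shortest earlier argument we know is the one for M-matrices in [3, 8, 11]; see in particular [11, Theorem 2.2 and Corollary 2.3]. It uses the nonnegativity of the inverse of each system matrix to show that consecutive iterates are ordered. It then carries feasibility from one iterate to the next and checks complementarity at termination. To apply it to the game, one must also verify the lower bounds and establish uniqueness of the equilibrium.

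In this paper we identify the output with the equilibrium directly, and none of those steps is needed. The proof uses only that $G$ is nonnegative, that $I-\phi G$ is positive definite, and that an equilibrium exists. The last fact takes two sentences to prove.

The tools are classical. That a minimum of supersolutions is a supersolution is the basis of Perron's method and of the least-element theory of Cottle and Veinott [5]. Comparing a solution with such a minimum through a positive definite form is standard for obstacle problems [9, Chapter II]. Our contribution is to apply these ideas once to the whole run of the algorithm, treating the output and the equilibrium in the same way. We have not found this argument in the literature.

Section 2 presents the game and its fixed point formulation. Section 3 states the algorithm and proves the theorem. The proof does not rely on any of the cited results.

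## 2. Network games

### 2.1. Notation and the linear-quadratic model

The players $1,\dots,n$ are the nodes of a simple undirected graph. Its adjacency matrix $G=(g_{ij})$ is symmetric and nonnegative, has zero diagonal, and has spectral radius $\rho(G)$. Player $i$ chooses $a_i\in[0,L_i]$ and receives

$$u_i(a)=-\frac12a_i^2+\alpha_ia_i+\phi\sum_{j=1}^n g_{ij}a_ia_j,\qquad \alpha_i,\phi>0.$$

A profile in $A=[0,L_1]\times\dots\times[0,L_n]$ is a Nash equilibrium if no player gains by changing her action alone.

We write $\alpha=(\alpha_i)$ and $L=(L_i)$. Inequalities and minima of vectors are componentwise, and sets used as subscripts select subvectors and submatrices.

### 2.2. Fixed point formulation

For $a\in\mathbb R^n$, let

$$T(a)=\alpha+\phi Ga.$$

Since $G\ge0$, the map $T$ preserves order. We have $u_i(a)=-\frac12a_i^2+a_iT_i(a)$, where $T_i(a)$ does not depend on $a_i$ and is positive on $A$. The best response of player $i$ is therefore $\min\{L_i,T_i(a)\}$, and $a^*\in A$ is a Nash equilibrium if and only if

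$$a^*=\min\{L,T(a^*)\}.\tag{1}$$

An equilibrium exists by the usual monotone iteration (cf. [12]). The map $a\mapsto\min\{L,T(a)\}$ is continuous, preserves order and sends $A$ into $A$. Its iterates starting from $L$ thus decrease to a point of $A$ satisfying (1).

## 3. The solution algorithm and its finite convergence

We now restate Algorithm 1 of [10]. The set $C_k$ contains the players fixed at their upper bounds in iteration $k$, and $U_k$ is its complement. Conditions indexed by an empty set are regarded as satisfied.

**Algorithm 1** (Passacantando and Raciti).

1. Compute $\bar a$ from $(I-\phi G)\bar a=\alpha$. If $\bar a\le L$, return $\bar a$. Otherwise let $C_0=\{i:\bar a_i>L_i\}$ and $k=0$.
2. Define $a^k$ by $a^k_{C_k}=L_{C_k}$ and
$$(I-\phi G)_{U_kU_k}\,a^k_{U_k}=\alpha_{U_k}+\phi G_{U_kC_k}L_{C_k}.$$
3. Compute
$$\mu^k=\alpha_{C_k}-(I-\phi G)_{C_kC_k}L_{C_k}+\phi G_{C_kU_k}a^k_{U_k}.$$
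If $\mu^k\ge0$, return $a^k$.
4. Let $C_{k+1}=C_k\setminus\{i\in C_k:\mu_i^k<0\}$, increase $k$ by one and go to Step 2.

In terms of $T$, the equations in Steps 1–3 read

$$\bar a=T(\bar a),\qquad
a_i^k=\begin{cases}L_i&\text{if } i\in C_k,\\ T_i(a^k)&\text{if } i\in U_k,\end{cases}
\qquad \mu_i^k=T_i(a^k)-L_i\quad(i\in C_k).\tag{2}$$

**Theorem 3.1.** *If $\phi\rho(G)<1$, then the game has exactly one Nash equilibrium, and Algorithm 1 returns it after finitely many iterations.*

**Proof.** The symmetric matrix $I-\phi G$ has all eigenvalues at least $1-\phi\rho(G)>0$. Hence it is positive definite, as are its principal submatrices, and each linear system has a unique solution. Step 4 strictly shrinks $C_k$, so the algorithm stops and returns a vector $x$.

Let $a^*$ be any Nash equilibrium. Let $X$ be the finite set consisting of $a^*$, $\bar a$ and all the computed vectors $a^k$, and define $m$ by

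$$m_i=\min_{a\in X}a_i,\qquad i=1,\dots,n.$$

By (1) and (2), every $a\in X$ has $a_i=L_i$ or $a_i=T_i(a)\ge T_i(m)$. Hence

$$m_i\ge\min\{L_i,T_i(m)\},\qquad i=1,\dots,n.\tag{3}$$

Now let $y$ be either $x$ or $a^*$, and put $v=y-m\ge0$. We have $y\le T(y)$: for $a^*$ this follows from (1), and for $x$ from (2) and the stopping test. For each player $i$ there are two cases.

- **Case $T_i(m)\le L_i$.** Then $m_i\ge T_i(m)$ by (3), so $v_i\le T_i(y)-T_i(m)=\phi(Gv)_i$.
- **Case $T_i(m)>L_i$.** Then $T_i(a)>L_i$ for every $a\in X$. By (1), $a_i^*=L_i$. By (2), player $i$ is placed in $C_0$ and is never released, so $x_i=L_i$ too. Since $m_i\ge L_i$ by (3), we get $v_i=0$.

In both cases $v_i\,(v_i-\phi(Gv)_i)\le0$. Summing over $i$ gives $v^\top(I-\phi G)v\le0$, so $v=0$. This holds for both choices of $y$, and therefore

$$x=m=a^*.$$

As $a^*$ was an arbitrary equilibrium, $x$ is the only one. □

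The following remarks are not needed for the theorem. The first two recover the additional information contained in the proof in [10].

**Remark 1.** If the algorithm does not stop at Step 1, then $\bar a\notin A$, so $x\ne\bar a$. The last set $C_k$ is then nonempty, because $C_k=\emptyset$ would give $a^k=\bar a$. Thus Step 2 is performed at most $|C_0|$ times, and at most $n+1$ linear systems are solved in total.

**Remark 2.** The same estimate shows that the iterates are feasible and nonincreasing. Fix $k$, redefine $m=\min\{\bar a,a^0,\dots,a^k\}$, which again satisfies (3), and let $v=a^k-m\ge0$. If $i\in C_k$, then $\bar a_i>L_i=a_i^0=\dots=a_i^k$, so $v_i=0$. If $i\in U_k$, then $i$ belongs to $U_0$ or has been released, so $T_i(a)\le L_i$ for one of the vectors defining $m$. Hence $T_i(m)\le L_i$, and (2) and (3) give $v_i\le\phi(Gv)_i$. As before $v=0$, that is,

$$a^k=\min\{\bar a,a^0,\dots,a^k\}\le\min\{\bar a,a^0\}\le L.$$

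Finally, $a^k\ge a^*\ge0$, since the proof of Theorem 3.1 shows that $a^*$ is the minimum of $X$.

**Remark 3.** Like the M-matrix arguments of [3, 8, 11], the proof extends to weighted directed networks, that is, to any $G\ge0$ with zero diagonal and $\phi\rho(G)<1$. Positive definiteness is replaced by the fact that $0\le v\le\phi Gv$ forces $v=0$, because $v\le(\phi G)^pv\to0$ as $p\to\infty$. The two cases in the proof give exactly $0\le v\le\phi Gv$. The linear systems remain nonsingular, since a null vector $w$ of a principal submatrix of $I-\phi G$, extended by zeros, satisfies $|w|\le\phi G|w|$ componentwise.
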